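# A proximal bundle method of nearly optimal complexity for convex sup-functions, with applications to convex conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f=\max_{w\in\mathcal W}f_w$ over a ball of radius $R$. Here $\mathcal W\subset\mathbb R^p$ is compact and convex, each $f_w$ is convex on a Euclidean space with $L$-Lipschitz gradient, and $f_w(x)$ is concave and continuous in $w$. The function is accessible only through an oracle that returns one cutting plane with error at most $\delta$. Let $\kappa=LR^2/\varepsilon$ and $\delta\le\varepsilon/32$. We give a proximal bundle method that reaches accuracy $\varepsilon$ in $\tilde O(p+p\sqrt\kappa+p\kappa\delta/\varepsilon)$ oracle calls, and in $\tilde O(p+\sqrt{p\kappa}+\kappa\delta/\varepsilon)$ calls if $f_w$ is affine in $w$. These bounds do not depend on the dimension of the space, and the Lipschitz constant of $f$ enters only through logarithms. Both are optimal up to logarithmic factors among deterministic methods, provided the dimension and the Lipschitz constant are large enough. For convex quadratic symmetric cone programs with a spectral gap, $p$ can be replaced by the dimension of the subalgebra belonging to the leading eigenvalues.

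## 1. Introduction

Let $\mathbb E$ be a Euclidean space of dimension $n$. We are concerned with the problem

$$\text{(Min)}\qquad f^\star=\min_{x\in X}f(x),\qquad f(x)=\max_{w\in\mathcal W}f_w(x),$$

under the following hypotheses.

- (a) The index set $\mathcal W\subset\mathbb R^p$ is compact and convex.
- (b) Each $f_w:\mathbb E\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, $L>0$.
- (c) For each $x\in\mathbb E$, the function $w\mapsto f_w(x)$ is concave and continuous.

We also consider the special case

- (c′) For each $x\in\mathbb E$, the function $w\mapsto f_w(x)$ is affine.

The set $X$ is closed and convex, contains a starting point $x^0$, and lies in the ball of radius $R$ about $x^0$. An unconstrained problem with a minimizer in this ball is covered by taking $X$ to be the ball. We assume that $f$ is $G$-Lipschitz on the concentric ball of radius $2R$. We seek an *$\varepsilon$-solution*, that is, a point $x\in X$ with $f(x)\le f^\star+\varepsilon$, where $0<\varepsilon\le GR$.

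A *$\delta$-oracle* receives a point $x$ and returns a *cut*: an affine function $\ell$ with

$$\ell\le f\ \text{ on }\mathbb E,\qquad \ell(x)\ge f(x)-\delta.\tag{1.1}$$

For example, if $f_w(x)\ge f(x)-\delta$, the linearization of $f_w$ at $x$ is a cut. Our method is given neither $w$ nor $\mathcal W$.

Chua and Lin [3] introduced an inexact bundle method for sup-functions of this type. They allow an open domain and do not ask for a global constant $L$. They prove asymptotic $\delta$-optimality without a rate, and they identify the infinite index set as the main obstacle. Our aim is to determine what this index set costs in oracle calls.

### 1.1. Convex conic programming

It is shown in [3] that, under a constant-trace condition, the dual of a convex conic program amounts to minimizing a sup-function indexed by a compact base of the cone. The dependence on the index is affine. For a convex quadratic program over a symmetric cone, the objective has the form

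$$f(x)=h(x)+\lambda_1(v_0+\mathcal Bx),\tag{1.2}$$

where $h$ is a convex quadratic, $\mathcal B$ is a linear map into a Euclidean Jordan algebra, and $\lambda_1$ is the largest eigenvalue. A cut then costs one approximate leading eigenvector.

For semidefinite programs, the spectral bundle method [13] exploits this structure explicitly. Ding and Grimmer [8] prove that it converges linearly under strict complementarity, when enough eigenvectors are computed per iteration.

### 1.2. The proximal bundle method

A proximal bundle method minimizes the maximum of the known cuts plus a quadratic proximal term; see [16] for inexact cuts. With exact cuts and suitable weights it needs $O(G^2R^2/\varepsilon^2)$ calls [7]. This is optimal for general Lipschitz convex functions in high dimension [21]. Cutting-plane methods such as the method of inscribed ellipsoids [23] need $O(n\log(GR/\varepsilon))$ calls. Neither bound benefits from a small $p$.

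Faster methods are known when there are finitely many smooth pieces. Han and Lewis [12] give a local method. Zhang and Sra [25] and Lin and Zhang [19, 20] give global bounds for bundle methods on functions with finitely many unknown pieces, including accelerated bounds; the number of pieces enters as a factor. For a broad class of structured functions with quadratic growth, Davis and Jiang [5] obtain local nearly linear convergence.

If one can choose $w$ freely and differentiate with respect to it, a cutting-plane method in $w$ can be wrapped around a smooth method in $x$ [10, 24]. The oracle (1.1) does not allow this.

### 1.3. Contributions and organization

Put $\kappa=LR^2/\varepsilon$ and let $\delta\le\varepsilon/32$. Up to logarithmic factors, we determine the number of calls needed by a deterministic method:

| Dependence on $w$ | Oracle calls |
|---|---|
| affine, (c′) | $p+\sqrt{p\kappa}+\kappa\delta/\varepsilon$ |
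| concave, (c) | $p+p\sqrt\kappa+p\kappa\delta/\varepsilon$ |

The upper bounds (Theorem 3.1) hold in every dimension. The matching lower bounds (Theorem 4.1) hold when $n$ and $(GR/\varepsilon)^2$ are at least a constant multiple of the tabulated quantity.

Thus, for fixed $p$ and exact cuts, an infinite index set preserves the accelerated rate of smooth optimization up to logarithms. Concave dependence on the index is provably harder than affine dependence. The result is also new for $p$ smooth pieces: the factor multiplying $\sqrt\kappa$ is $\sqrt p$, and not $p$. In exchange, we incur additional logarithms and solve a more expensive subproblem than [19, 20, 25]. We count oracle calls and assume that subproblems are solved exactly.

The upper bounds rest on two facts. First, at each point and each accuracy, a sup-function is nearly flat along some subspace of codimension at most $p+1$. The idea of a subspace of smoothness comes from $\mathcal{VU}$-theory [18], but our statement needs no nondegeneracy. Second, a regularized inscribed ellipsoid exploits this subspace without identifying it.

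The subproblem is a proximal version of the one in [23]. Its combination of a Gaussian relative entropy with second-order cone constraints also occurs in confidence-weighted learning [4], and cutting-plane geometry in the span of the gradients is used in [2]. The acceleration of the serious steps is standard [1, 17], and the trade-off between speed and oracle error is known for smooth functions [6]. The lower bounds build on the resisting oracles of [11, 21].

Section 2 presents and analyzes the method. Section 3 applies it to sup-functions and to symmetric cone programs. Section 4 contains the lower bounds, and Section 5 concludes.

### 1.4. Notations and terminology

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_1$ for the $\ell_1$-norm. For a self-adjoint operator $\Sigma$ on $\mathbb E\times\mathbb R$, its diagonal block on $\mathbb E$ is denoted by $\Sigma_{\mathbb E}$. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ hides a squared logarithm of the parameters, never including $n$.

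## 2. The bundle method and its complexity analysis

In this section $f:\mathbb E\to\mathbb R$ is any convex function, and $X,R,G,\varepsilon$ are as in Section 1. We replace (a)–(c) by the following assumption, with parameters $d\ge1$ and $\Lambda>0$.

**(A1)** For every $x\in X$ and $\Delta>0$ there is a subspace $U\subseteq\mathbb E$ of codimension at most $d$ such that

$$f(x+u)\le f(x)+\Delta\qquad\text{for all }u\in U\text{ with }\Lambda\|u\|^2\le\Delta .$$

The subspace may depend on both $x$ and $\Delta$.

### 2.1. The computation of trial points

Fix a closed convex set $Y\subseteq X$, a center $y\in Y$ and a weight $\nu>0$, and let $\psi(x)=\frac\nu2\|x-y\|^2$. Consider a bundle of cuts $\ell_1,\dots,\ell_t$, $t\ge1$, with slopes $g_1,\dots,g_t$. Put $a_i=(g_i,-1)$ and

$$\check f=\max_i\ell_i,\qquad P=\min_Y(\check f+\psi),\qquad P^\star=\min_Y(f+\psi).$$

Then $P\le P^\star$. We denote by $\bar y$ the minimizer defining $P$. It is the trial point of the classical method.

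Our trial point is instead the center of an ellipsoid inscribed in the epigraph of $\check f$. For $\tau>0$, let $\sigma^2=\tau/\nu$ and solve

$$\text{(SubProb)}\qquad
\begin{array}{ll}
\text{minimize}&\zeta+\psi(x)+\tau H(\Sigma)\\[2pt]
\text{subject to}&\zeta-\ell_i(x)\ge\langle a_i,\Sigma a_i\rangle^{1/2},\quad i=1,\dots,t,\\[2pt]
&x\in Y,\quad\zeta\in\mathbb R,\quad\Sigma\succ0\text{ on }\mathbb E\times\mathbb R,
\end{array}$$

where

$$H(\Sigma)=\frac12\left(\frac{\operatorname{tr}\Sigma_{\mathbb E}}{\sigma^2}-n-\log\frac{\det\Sigma}{\sigma^{2n}\tau^2}\right).$$

Up to an additive constant, the objective equals

$$\zeta+\frac\nu2\left(\|x-y\|^2+\operatorname{tr}\Sigma_{\mathbb E}\right)-\frac\tau2\log\det\Sigma .\tag{2.1}$$

The problem is convex in $(x,\zeta,\Sigma^{1/2})$. The quantity $\operatorname{tr}\Sigma_{\mathbb E}+\langle a_1,\Sigma a_1\rangle$ is at least a positive multiple of $\operatorname{tr}\Sigma$. Hence the feasible sublevel sets are compact, and the minimum is attained. We denote the optimal value by $m$.

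*Remark 2.1.* Let $V$ be the span of the slopes. The constraints involve only the block of $\Sigma$ on $V\times\mathbb R$. By Fischer's determinant inequality, we may take $\Sigma$ to be the direct sum of this block and $\sigma^2I$ on $V^\perp$. If $Y$ is a ball, $x$ may be restricted to the affine space through $y$ and the center of $Y$ that contains the directions of $V$. The size of (SubProb) then depends only on $t$.

The first lemma shows that a cut which excludes the center from the interior of the epigraph raises $m$ by a fixed multiple of $\tau$.

**Lemma 2.1.** *Let $(x,\zeta,\Sigma)$ solve (SubProb), and add a cut $\ell$ with $\ell(x)\ge\zeta$. The new optimal value satisfies $m'\ge m+\tau/9$.*

*Proof.* Let $(x',\zeta',\Sigma')$ solve the new problem. It is also feasible for the old one. Write

$$c=(x,\zeta),\qquad c'=(x',\zeta'),\qquad \bar c=\tfrac12(c+c'),\qquad e=\tfrac12(c'-c).$$

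Choose an invertible $S$ and a positive diagonal $D$ with $\Sigma=SS^T$ and $\Sigma'=SD^2S^T$. For an old cut, let $s_i$ be the value of $\zeta-\ell_i(x)$ at $\bar c$, and let $r_i=\langle a_i,e\rangle$. Feasibility of the two solutions reads

$$\|S^Ta_i\|\le s_i+r_i,\qquad \|DS^Ta_i\|\le s_i-r_i.\tag{2.2}$$

In each of two cases we construct a feasible point of the old problem with center $\bar c$.

*Case 1: some $D_{jj}\le\frac12$.* Put $\Sigma_1=S\left(\frac{I+D}2\right)^2S^T$. By (2.2) and the triangle inequality, $(\bar c,\Sigma_1)$ is feasible. We have $\Sigma_1\preceq\frac12(\Sigma+\Sigma')$ and

$$\frac{\det\Sigma_1}{\sqrt{\det\Sigma\det\Sigma'}}=\prod_j\frac{(1+D_{jj})^2}{4D_{jj}}\ge\frac98 .$$

By (2.1), the objective at $(\bar c,\Sigma_1)$ is at most $\frac12(m+m')-\frac\tau2\log\frac98$.

*Case 2: all $D_{jj}>\frac12$.* Put $\Sigma_2=SDS^T+ee^T$. By (2.2) and the Cauchy–Schwarz inequality,

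$$\langle a_i,\Sigma_2a_i\rangle\le(s_i+r_i)(s_i-r_i)+r_i^2=s_i^2 ,$$

so $(\bar c,\Sigma_2)$ is feasible. Write $\bar c=(\bar x,\bar\zeta)$ and let $e_{\mathbb E}$ be the $\mathbb E$-component of $e$. Then

$$\|\bar x-y\|^2+\|e_{\mathbb E}\|^2=\tfrac12\left(\|x-y\|^2+\|x'-y\|^2\right),\qquad SDS^T\preceq\tfrac12(\Sigma+\Sigma').$$

Therefore the objective at $(\bar c,\Sigma_2)$ is at most

$$\tfrac12(m+m')-\tfrac\tau2\log\left(1+\|D^{-1/2}S^{-1}e\|^2\right).$$

Let $a=(g,-1)$, where $g$ is the slope of the new cut. Since $\zeta-\ell(x)\le0$ and $\zeta'-\ell(x')\ge\|DS^Ta\|$, we have

$$0<\|DS^Ta\|\le-2\langle a,e\rangle\le2\|DS^Ta\|\,\|D^{-1}S^{-1}e\|.$$

Hence $\|D^{-1}S^{-1}e\|\ge\frac12$, and so $\|D^{-1/2}S^{-1}e\|^2\ge\frac18$.

In both cases, optimality of $m$ gives $m\le\frac12(m+m')-\frac\tau2\log\frac98$. The lemma follows because $\log\frac98>\frac19$. ∎

### 2.2. The optimality estimates

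We next compare $m$ with $P$ and $P^\star$.

**Lemma 2.2.** *Let $(x,\zeta,\Sigma)$ solve (SubProb), and put $Z=\zeta+\psi(x)$. Then*

$$m\ge P\qquad\text{and}\qquad m\ge P+\tfrac34(Z-P)-\tfrac\tau2 .$$

*Proof.* Define $\omega>0$ by $\omega^2=\det\Sigma/\det\Sigma_{\mathbb E}$. By the Schur complement formula, $\omega^2$ is the minimum of $\langle a,\Sigma a\rangle$ over all $a=(g,-1)$. The constraints therefore give $\zeta\ge\check f(x)+\omega$, whence $Z-P\ge\omega$.

Applying $s-1-\log s\ge0$ to the eigenvalues of $\Sigma_{\mathbb E}/\sigma^2$ gives $H(\Sigma)\ge-\log(\omega/\tau)$. Thus $m\ge Z-\tau\log(\omega/\tau)$. The two claims follow from $\log s\le s$ and $\log s\le\frac s4+\frac12$, respectively. ∎

The next lemma is the only place where (A1) is used.

**Lemma 2.3.** *Suppose that (A1) holds, $0<\rho\le\sigma$ and $4\rho\le R$. Then*

$$m\le\tfrac12(P+P^\star)+G\rho+\tau\left(1+\frac{4\Lambda}{\nu}+d\log\frac\sigma\rho\right).$$

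*Proof.* Let $x^\circ\in Y$ attain $P^\star$. Take the subspace $U$ given by (A1) at $x^\circ$ for $\Delta=16\Lambda\sigma^2$. Split each slope as $g_i=g_i'+g_i''$, with $g_i'\in U$ and $g_i''\in U^\perp$. Since $\ell_i\le f$, (A1) and the Lipschitz bound give

$$\ell_i(x^\circ)+4\sigma\|g_i'\|\le f(x^\circ)+\Delta,\qquad \ell_i(x^\circ)+4\rho\|g_i''\|\le f(x^\circ)+4G\rho .$$

Add these inequalities with weights $\frac14$ each, and add $\ell_i(\bar y)\le\check f(\bar y)$ with weight $\frac12$. For $x=\frac12(x^\circ+\bar y)$ we obtain

$$\ell_i(x)+\sigma\|g_i'\|+\rho\|g_i''\|+\tau\le\zeta:=\tfrac12f(x^\circ)+\tfrac12\check f(\bar y)+\tfrac\Delta4+G\rho+\tau .$$

Let $\Sigma$ be $\sigma^2I$ on $U$, $\rho^2I$ on $U^\perp$, and $\tau^2$ on $\mathbb R$. The last display shows that $(x,\zeta,\Sigma)$ is feasible. Moreover, $H(\Sigma)\le d\log(\sigma/\rho)$ and $\Delta/4=4\Lambda\tau/\nu$. Convexity of $\psi$ completes the proof. ∎

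### 2.3. The algorithm

**Algorithm 2.1.** *Input:* $X$, $x^0$, $R$, $\varepsilon$, and a number $N\ge1$ of serious steps such that $\delta\le\varepsilon/(32N)$.

1. **(Initialization)** Set $\nu=\varepsilon N^2/(4R^2)$, $\eta=\varepsilon/(4N)$, $\hat x^0=z^0=x^0$ and $k=0$.
2. **(New center)** Set $\alpha_k=2/(k+2)$, $y=(1-\alpha_k)\hat x^k+\alpha_kz^k$ and $Y=(1-\alpha_k)\hat x^k+\alpha_kX$. Empty the bundle and set $x=y$.
3. **(Oracle call)** Obtain a cut $\ell$ at $x$ and add it to the bundle. Compute $P$, $\bar y$ and $\Gamma=\ell(x)+\psi(x)-P$.
4. **(Serious step)** If $\Gamma\le\eta$, set $\hat x^{k+1}=x$ and define $z^{k+1}\in X$ by $\bar y=(1-\alpha_k)\hat x^k+\alpha_kz^{k+1}$. Increase $k$ by one. If $k=N$, return $\hat x^N$; otherwise go to Step 2.
5. **(Null step)** If $\ell$ is the only cut in the bundle, set $\tau=\Gamma$. Otherwise, halve $\tau$ if $\ell(x)<\zeta$, and keep $\tau$ if $\ell(x)\ge\zeta$.
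6. **(Trial point computation)** Solve (SubProb) to obtain new values of $x$ and $\zeta$. Go to Step 3.

All trial points lie in $X$, and $\delta\le\eta/8$. The operator $\Sigma$ plays the role of a variable metric. In [3] the metric is held fixed during null steps, whereas here it is recomputed from the bundle at each of them.

### 2.4. Complexity analysis

We first treat the serious steps.

**Proposition 2.1.** *If Algorithm 2.1 terminates, then $\hat x^N$ is an $\varepsilon$-solution.*

*Proof.* Let $x^\star$ minimize $f$ over $X$, and put $e_k=f(\hat x^k)-f^\star\ge0$ and $r_k=\|x^\star-z^k\|$. At a serious step, $f(\hat x^{k+1})\le P+\eta+\delta$. The point $u=(1-\alpha_k)\hat x^k+\alpha_kx^\star$ lies in $Y$, and $\check f+\psi$ is $\nu$-strongly convex. Hence

$$P\le f(u)+\frac\nu2\left(\|u-y\|^2-\|u-\bar y\|^2\right)=f(u)+\frac{\nu\alpha_k^2}2\left(r_k^2-r_{k+1}^2\right).$$

By convexity of $f$,

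$$\frac{e_{k+1}}{\alpha_k^2}\le\frac{1-\alpha_k}{\alpha_k^2}\,e_k+\frac\nu2\left(r_k^2-r_{k+1}^2\right)+\frac{\eta+\delta}{\alpha_k^2}.$$

We have $\alpha_0=1$, and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$ for $k\ge1$. Summing over $k<N$ gives

$$e_N\le\frac{2\nu R^2}{(N+1)^2}+N(\eta+\delta)\le\frac\varepsilon2+\frac{9\varepsilon}{32}<\varepsilon .\qquad∎$$

To count the null steps, define

$$q=\frac32+\frac{16\Lambda R^2}{\varepsilon N^2}+\frac{3d}2\log\frac{37GR}{\varepsilon}.\tag{2.3}$$

**Proposition 2.2.** *Under (A1), the number of oracle calls for each value of $k$ is at most*

$$1+(180q+1)\left(1+\log_2\frac{192\,qNGR}{\varepsilon}\right).$$

*Proof.* We may assume that the first call, at $y$, does not give a serious step. Let $g$ be the slope of its cut. By (1.1),

$$\ell(y)+R\|g\|\le f(y)+GR\le\ell(y)+\delta+GR .$$

Since $Y$ has diameter at most $2R$, the first value $\tau_0$ of $\tau$ satisfies

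$$\eta<\tau_0\le2R\|g\|\le3GR .$$

Apply Lemma 2.3 with $\rho=\min\{\sigma,\eta/(16G)\}$. This is admissible because $\varepsilon\le GR$. From $\tau\le3GR$ we get

$$\frac{16G\sigma}{\eta}\le128\sqrt3\left(\frac{GR}{\varepsilon}\right)^{3/2}\le\left(\frac{37GR}{\varepsilon}\right)^{3/2}.$$

Consequently, every subproblem satisfies

$$m\le\tfrac12(P+P^\star)+\tfrac\eta{16}+\left(q-\tfrac12\right)\tau .\tag{2.4}$$

Call a maximal run of subproblems with the same $\tau$ a *stage*. We claim that at the beginning of each stage

$$P^\star-P\le18q\tau\qquad\text{and}\qquad\eta<16q\tau .\tag{2.5}$$

For the first stage, this follows from $\eta<\tau_0$ and $P^\star-P\le\tau_0+\delta$.

Now suppose that a stage ends with the halving of $\tau$. Let $(x,\zeta,\Sigma)$ solve its last subproblem, let $P$ refer to the bundle of that subproblem, and let $\ell$ be the cut obtained at $x$. Since $\ell(x)<\zeta$, we have $P^\star\le f(x)+\psi(x)\le Z+\delta$. Lemma 2.2 and (2.4) give

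$$\tfrac34(Z-P)\le\tfrac12(Z-P+\delta)+\tfrac\eta{16}+q\tau .$$

As $\delta\le\eta/8$, it follows that $Z-P\le\frac\eta2+4q\tau$. Adding $\ell$ cannot decrease $P$, so the value $\Gamma$ computed in Step 3 is at most $\frac\eta2+4q\tau$. No serious step was taken, so $\Gamma>\eta$, and therefore $\eta<8q\tau$. For the enlarged bundle,

$$P^\star-P\le\Gamma+\delta\le\tfrac58\eta+4q\tau<9q\tau .$$

This proves (2.5) for the new value $\tau/2$.

Let $P_0$ be the value of $P$ at the beginning of a stage. By Lemma 2.2, (2.4) and (2.5), every optimal value in that stage satisfies

$$P_0\le m\le P^\star+\tfrac\eta{16}+q\tau\le P_0+20q\tau .$$

By Lemma 2.1, consecutive optimal values in a stage increase by at least $\tau/9$. Hence a stage contains at most $180q+1$ subproblems, each followed by one oracle call.

Finally, the second inequality in (2.5) bounds the number of stages by $1+\log_2(16q\tau_0/\eta)$, and $16q\tau_0/\eta\le192\,qNGR/\varepsilon$. ∎

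We can now state the complexity of the method.

**Theorem 2.1.** *Suppose that (A1) holds and $\delta\le\varepsilon/32$. Run Algorithm 2.1 with*

$$N=\min\left\{\left\lceil\sqrt{\Lambda R^2/(d\varepsilon)}\right\rceil,\ \left\lfloor\varepsilon/(32\delta)\right\rfloor\right\},$$

*where the second entry is omitted if $\delta=0$. It returns an $\varepsilon$-solution after*

$$O\left(\left(d+\sqrt{\frac{d\Lambda R^2}{\varepsilon}}+\frac{\Lambda R^2\delta}{\varepsilon^2}\right)\log^2\left(2+d+\frac{\Lambda R^2}{\varepsilon}+\frac{GR}{\varepsilon}\right)\right)$$

*oracle calls.*

*Proof.* The choice of $N$ gives

$$Nd\le d+\sqrt{\frac{d\Lambda R^2}{\varepsilon}},\qquad \frac{\Lambda R^2}{\varepsilon N}\le\max\left\{\sqrt{\frac{d\Lambda R^2}{\varepsilon}},\ \frac{64\Lambda R^2\delta}{\varepsilon^2}\right\}.$$

Insert these estimates in (2.3), and apply Propositions 2.1 and 2.2. ∎

*Remark 2.2.* For $\delta=0$, the bundle never holds more than $\tilde O(d)$ cuts. The constants $d$ and $\Lambda$ are used only to choose $N$, and by Proposition 2.1 every terminating run is correct. If they are unknown, one may try, for $B=1,2,4,\dots$, all powers of two $N\le\min\{B,\varepsilon/(32\delta)\}$ with a budget of $B$ calls each. This costs one more logarithmic factor.

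Restarting gives nearly linear convergence under quadratic growth.

**Corollary 2.1.** *Let $\delta=0$, and let $f$ attain its minimum $f^\star$ over $\mathbb E$ on a set $X^\star$. Suppose that $f(x^0)\le f^\star+\varepsilon_0$ and that, for some $\mu>0$,*

$$f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2\qquad\text{whenever }f(x)\le f^\star+\varepsilon_0 .$$

*Suppose also that $f$ is $G$-Lipschitz and satisfies (A1) on the set of points within distance $3\sqrt{2\varepsilon_0/\mu}$ of $X^\star$. Then, for $\varepsilon\le\varepsilon_0$, accuracy $\varepsilon$ is reached in*

$$O\left(\left(d+\sqrt{\frac{d\Lambda}\mu}\right)\log\frac{2\varepsilon_0}{\varepsilon}\,\log^2\left(2+d+\frac\Lambda\mu+\frac{G^2}{\mu\varepsilon}\right)\right)$$

*oracle calls.*

*Proof.* Given a point with error at most $\varepsilon_j=2^{-j}\varepsilon_0$, let $X$ be the ball of radius $R_j=\sqrt{2\varepsilon_j/\mu}$ about it. This ball contains a minimizer. If $GR_j<\varepsilon_j/2$, the error is already below $\varepsilon_j/2$. Otherwise apply Theorem 2.1 with accuracy $\varepsilon_j/2$, noting that $\Lambda R_j^2/(\varepsilon_j/2)=4\Lambda/\mu$. ∎

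## 3. Application to sup-functions and symmetric cone programming

It remains to verify (A1) for the problems of interest.

### 3.1. Convex sup-functions

The affine case is immediate, and so is the case of finitely many smooth regions, of the kind studied in [19, 20, 25].

**Proposition 3.1.**

1. *Under (a), (b) and (c′), Assumption (A1) holds with $d=p+1$ and $\Lambda=L$.*
2. *Let $f$ be convex, and choose $g(x)\in\partial f(x)$ for each $x$. Suppose that $\mathbb E$ is covered by $p$ sets such that*
$$f(x')\le f(x)+\langle g(x),x'-x\rangle+\tfrac L2\|x'-x\|^2$$
*whenever $x$ and $x'$ lie in the same set. Then (A1) holds with $d=p$ and $\Lambda=2L$.*

*Proof.* (1) The map $w\mapsto\nabla f_w(x)$ is affine, so its values span a space of dimension at most $p+1$. For $u$ orthogonal to this space, $f_w(x+u)\le f_w(x)+\frac L2\|u\|^2$ for all $w$.

(2) Put $r=\sqrt{\Delta/(2L)}$. From each set that meets the closed ball of radius $r$ about $x$, choose a point $x_j$ in that ball. Let $U$ be the orthogonal complement of the vectors $g(x_j)$. If $u\in U$ and $\|u\|\le r$, then $x+u$ lies in the same set as some $x_j$. Hence

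$$f(x+u)\le f(x_j)+\langle g(x_j),x-x_j\rangle+2Lr^2\le f(x)+\Delta .\qquad∎$$

Under (c), the gradients $\nabla f_w(x)$ may span all of $\mathbb E$. We show that concavity still keeps them close to a subspace, after they are scaled according to how nearly active they are.

We use the Kiefer–Wolfowitz theorem [15]. If a compact set $\mathcal V$ spans $\mathbb R^r$, then there are finitely many points $v_j\in\mathcal V$ and probabilities $\pi_j$ such that $M=\sum_j\pi_jv_jv_j^T$ is invertible and $v^TM^{-1}v\le r$ for all $v\in\mathcal V$.

**Proposition 3.2.** *Under (a), (b) and (c), Assumption (A1) holds with $d=p+1$ and $\Lambda=16(p+1)L$.*

*Proof.* Fix $x$ and $\Delta$. For $w\in\mathcal W$, put

$$e(w)=f(x)-f_w(x)\ge0,\qquad g(w)=\nabla f_w(x),\qquad t(w)=e(w)+\tfrac\Delta2 .$$

*Step 1: barycenters.* Let $\bar w=\sum_i\lambda_iw_i$ be a convex combination of points of $\mathcal W$. By (c), the function $J=f_{\bar w}-\sum_i\lambda_if_{w_i}$ is nonnegative on $\mathbb E$. By (b),

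$$J(x+u)\le J(x)+\langle\nabla J(x),u\rangle+\tfrac L2\|u\|^2 .$$

Taking $u=-\nabla J(x)/L$ gives $\|\nabla J(x)\|^2\le2LJ(x)$. Since $f_{\bar w}(x)\le f(x)$, we conclude that

$$\Big\|g(\bar w)-\sum_i\lambda_ig(w_i)\Big\|^2\le2L\sum_i\lambda_ie(w_i).\tag{3.1}$$

*Step 2: linear relations.* Define $v(w)=(w,1)/t(w)\in\mathbb R^{p+1}$ and $b(w)=g(w)/t(w)\in\mathbb E$. We claim that

$$\sum_ic_iv(w_i)=0\quad\Longrightarrow\quad\Big\|\sum_ic_ib(w_i)\Big\|\le2\|c\|_1\sqrt{L/\Delta}.\tag{3.2}$$

Assume $c\ne0$ and put $\mu_i=c_i/t(w_i)$. The positive and negative parts of $\mu$ have the same total mass $s$ and the same barycenter $\bar w\in\mathcal W$. Apply (3.1) to each part and subtract. This gives

$$\Big\|\sum_i\mu_ig(w_i)\Big\|\le2\Big(Ls\sum_i|\mu_i|e(w_i)\Big)^{1/2}.$$

Now $s=\frac12\sum_i|\mu_i|\le\|c\|_1/\Delta$ and $\sum_i|\mu_i|e(w_i)\le\|c\|_1$, which proves (3.2).

*Step 3: the subspace.* The set $\mathcal V=v(\mathcal W)$ is compact by (a) and (c). Apply the Kiefer–Wolfowitz theorem in its span, whose dimension is $r\le p+1$, and write $v_j=v(w_j)$. For $v\in\mathcal V$, the coefficients $c_j(v)=\pi_jv_j^TM^{-1}v$ satisfy

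$$v=\sum_jc_j(v)v_j,\qquad \sum_j|c_j(v)|\le\Big(\sum_j\pi_j(v_j^TM^{-1}v)^2\Big)^{1/2}=(v^TM^{-1}v)^{1/2}\le\sqrt r .$$

The map $\mathcal Tv=\sum_jc_j(v)b(w_j)$ is linear and has rank at most $r$. By (3.2), for every $w\in\mathcal W$,

$$\|b(w)-\mathcal Tv(w)\|\le2(1+\sqrt r)\sqrt{L/\Delta}\le\sqrt{\Lambda/\Delta}.$$

Let $U$ be the orthogonal complement of the range of $\mathcal T$. If $u\in U$ and $\Lambda\|u\|^2\le\Delta$, then $\langle b(w),u\rangle\le1$, that is, $\langle g(w),u\rangle\le t(w)$. Therefore

$$f_w(x+u)\le f_w(x)+t(w)+\tfrac L2\|u\|^2\le f(x)+\Delta$$

for every $w\in\mathcal W$. ∎

Combining these propositions with Theorem 2.1 gives the upper bounds.

**Theorem 3.1.** *Suppose that (a) and (b) hold, $\varepsilon\le GR$ and $\delta\le\varepsilon/32$. Put $\kappa=LR^2/\varepsilon$ and $\mathcal L=\log(2+p+\kappa+GR/\varepsilon)$. With $N$ as in Theorem 2.1, Algorithm 2.1 finds an $\varepsilon$-solution of (Min) in*

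1. *$O\big((p+\sqrt{p\kappa}+\kappa\delta/\varepsilon)\,\mathcal L^2\big)$ oracle calls under (c′);*
2. *$O\big((p+p\sqrt\kappa+p\kappa\delta/\varepsilon)\,\mathcal L^2\big)$ oracle calls under (c).*

*The first bound also holds for the functions of Proposition 3.1(2).*

*Remark 3.1.* Concavity in $w$ cannot be weakened to continuity. Any finite maximum of affine functions can be indexed by $\mathcal W=[0,1]$, by interpolating linearly between consecutive pieces. This includes the functions that require $\Omega(G^2R^2/\varepsilon^2)$ calls [21].

### 3.2. Convex quadratic symmetric cone programming

Let $(\mathbb V,\circ)$ be a Euclidean Jordan algebra with the trace inner product; see [9] for the facts used here. For a spectral decomposition $v=\sum_i\lambda_i(v)c_i$ with decreasing eigenvalues, put

$$\mathbb V_k(v)=\{s\in\mathbb V:(c_1+\dots+c_k)\circ s=s\}.$$

This is a subalgebra. For real symmetric matrices it has dimension $k(k+1)/2$.

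Theorem 3.1 applies to (1.2) with $p=\dim\mathbb V$. Under a spectral gap, only the leading subalgebra matters.

**Proposition 3.3.** *Let $f$ be given by (1.2), where $h$ is convex with $L$-Lipschitz gradient. Let $k$ be less than the rank of $\mathbb V$, and let $\gamma>0$. Suppose that for every $x\in X$ the element $v=v_0+\mathcal Bx$ satisfies*

$$\lambda_1(v)-\lambda_{k+1}(v)\ge\gamma,\qquad \dim\mathbb V_k(v)\le d_k .$$

*Then (A1) holds with $d=d_k+1$ and $\Lambda=L/2+4\|\mathcal B\|^2/\gamma$.*

*Proof.* The self-adjoint operator $L_v:s\mapsto v\circ s$ acts on the Peirce space $\mathbb V_{ij}$ as multiplication by $\frac12(\lambda_i(v)+\lambda_j(v))$. Its largest eigenvalue is therefore $\lambda_1(v)$. It preserves $\mathbb V_k(v)$, and on the orthogonal complement it is at most $\lambda_1(v)-\gamma/2$.

Let $b\perp\mathbb V_k(v)$ and put $\beta=\|b\|\ge\|L_b\|$. For $s\in\mathbb V_k(v)$ we have $\langle L_bs,s\rangle=\langle b,s\circ s\rangle=0$. Write a unit vector as $s+s'$, with $s\in\mathbb V_k(v)$ and $s'\perp\mathbb V_k(v)$. Then

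$$\langle L_{v+b}(s+s'),s+s'\rangle\le\lambda_1(v)-\left(\tfrac\gamma2-\beta\right)\|s'\|^2+2\beta\|s'\| .$$

If $\beta\le\gamma/4$, this gives $\lambda_1(v+b)\le\lambda_1(v)+4\beta^2/\gamma$. If $\beta>\gamma/4$, the same inequality follows from $\lambda_1(v+b)\le\lambda_1(v)+\beta$.

Now take $U=\{u:u\perp\nabla h(x),\ \mathcal Bu\perp\mathbb V_k(v)\}$. It has codimension at most $d_k+1$, and $f(x+u)\le f(x)+\Lambda\|u\|^2$ for all $u\in U$. ∎

For a quadratic semidefinite program satisfying this gap condition, Theorem 2.1 gives an $\varepsilon$-solution of the dual eigenvalue problem from

$$\tilde O\left(k^2+k\sqrt{\Lambda R^2/\varepsilon}+\Lambda R^2\delta/\varepsilon^2\right)$$

leading eigenvectors, each with eigenvalue error at most $\delta\le\varepsilon/32$. Neither strict complementarity nor uniqueness is required. The gap condition holds near a compact solution set whenever $k$ is at least the multiplicity of $\lambda_1$ at every solution. Under quadratic growth, Corollary 2.1 then applies locally.

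## 4. Lower bounds

In this section $X$ is the ball of radius $R$ about the origin. A method may query any point of $\mathbb E$.

We use the theorem of Kashin [14] and Garnaev–Gluskin [26]. There is an absolute constant $C_0$ such that, for all integers $s,K\ge1$, some $s\times K$ matrix $A$ satisfies

$$\|\mu\|^2\le C_0\,\frac{\log(eK)}{s}\,\|\mu\|_1^2\qquad\text{for all }\mu\in\ker A.\tag{4.1}$$

**Theorem 4.1.** *Let $p\ge2$, let $L,R,\varepsilon>0$ and $0\le\delta\le\varepsilon$, and put $\kappa=LR^2/\varepsilon$. Define*

$$K_1=p+\sqrt{p\kappa}+\kappa\delta/\varepsilon,\qquad K_2=p+p\sqrt\kappa+p\kappa\delta/\varepsilon .$$

*The following statements hold with an absolute constant $c>0$.*

1. *There is an integer $K\in[cK_1,K_1]$ with this property. For every deterministic method and every $n\ge2K$, there are a $(4\varepsilon\sqrt K/R)$-Lipschitz function satisfying (a), (b) and (c′), and a $\delta$-oracle for it, on which the method cannot return an $\varepsilon$-solution in fewer than $K$ calls.*
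2. *The same holds with (c) in place of (c′), for an integer $K\le K_2$ with $K\ge cK_2/\log^2(ep(1+\kappa))$.*

*Proof.* The hard functions consist of $b$ blocks, each a smoothed maximum of $T$ affine functions. Put $K=bT$ and $G_0=4\varepsilon\sqrt K/R$.

*Step 1: the functions.* Let $\chi$ be one of the functions

$$\chi_1(t)=\frac{t^2}2,\qquad \chi_2(t)=\frac{(t+1/T)\log(t+1/T)}{\log(T+1)} .$$

In both cases $\chi'$ is strictly increasing and $\chi'(1)-\chi'(0)=1$. On the unit simplex of $\mathbb R^T$, let $\Omega(\lambda)=\sum_i\chi(\lambda_i)+\text{const}$, normalized to have minimum $0$. Then $0\le\Omega\le1$. For $\gamma>0$ and $a\in\mathbb R^T$, define

$$S(a)=\max_\lambda\{\langle\lambda,a\rangle-\gamma\Omega(\lambda)\},\qquad\text{so that}\qquad\max_ia_i-\gamma\le S(a)\le\max_ia_i .$$

The maximizer $\lambda$ satisfies

$$a_i\le a_{i'}-\gamma\quad\Longrightarrow\quad\lambda_i=0,\tag{4.2}$$

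since otherwise moving a little mass from $i$ to $i'$ would increase the objective.

Given orthonormal vectors $e_{ji}\in\mathbb E$, $j\le b$, $i\le T$, put

$$a_{ji}(x)=G_0\langle e_{ji},x\rangle-i\beta,\qquad f(x)=\max_{j\le b}S(a_j(x)).$$

The function $f$ is $G_0$-Lipschitz. We use two choices of parameters:

- (E) $\beta=\gamma=\varepsilon/T$;
- (I) $b=1$, $\beta=0$ and $\gamma=\delta$, when $\delta>0$.

Evaluation at $-RK^{-1/2}\sum_{j,i}e_{ji}$ shows that $f^\star\le-4\varepsilon$. On the other hand,

$$f(x)\ge-T\beta-\gamma\ge-2\varepsilon\qquad\text{if }x\text{ is orthogonal to some }e_{ji}.\tag{4.3}$$

*Step 2: the resisting oracle.* The oracle fixes the vectors of each block in order. At a query $x$, it computes $a(x)$ as if all unfixed vectors were orthogonal to $x$.

In case (E), it chooses the first maximizing block $j$ and the maximizer $\lambda$ in $S(a_j(x))$. In case (I), it chooses the vertex $\lambda$ corresponding to the first largest entry of $a_1(x)$. In both cases it returns the affine function

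$$x'\mapsto\langle\lambda,a_j(x')\rangle-\gamma\Omega(\lambda).$$

This is a cut with error $0$ in case (E), and with error at most $\delta$ in case (I).

By (4.2) in case (E), and by the choice of vertex in case (I), $\lambda$ vanishes beyond the first unfixed index of the block. If there is such an index, the oracle now fixes its vector, orthogonal to all queries so far and to all vectors already fixed. Thus each call fixes at most one vector.

After fewer than $K$ calls, some vector is still unfixed. Choose all remaining vectors orthogonal to the queries and to the output, which is possible since $n\ge2K$. All answers are valid for the resulting $f$. By (4.3), the output has error at least $2\varepsilon$.

It remains to represent $f$ as a sup-function with constant $L$, for $K$ as large as possible. When $T=1$, the pieces in both representations below are affine in $x$, so (b) holds for every $L$.

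*Step 3: affine dependence on the index.* Take $\chi=\chi_1$. Let $\mathcal W$ be the unit simplex of $\mathbb R^b$, and let $f_w(x)=\sum_jw_jS(a_j(x))$. Since $\Omega$ is $1$-strongly convex, $\nabla f_w$ is Lipschitz with constant $G_0^2/\gamma$. This constant is at most $L$, or else $T=1$, for each of the choices

$$\text{(E)}\ \ b=p,\ \ T=\max\left\{1,\left\lfloor\sqrt{\frac{\kappa}{16p}}\right\rfloor\right\};\qquad\text{(I)}\ \ T=\max\left\{1,\left\lfloor\frac{\kappa\delta}{16\varepsilon}\right\rfloor\right\}.$$

The larger of the two values of $K$ proves part 1.

*Step 4: concave dependence on the index.* Take $\chi=\chi_2$ and $s=\lfloor p/2\rfloor$, and suppose that $b\le s$. For $\lambda=(\lambda_{ji})$ in the unit simplex of $\mathbb R^K$, put

$$\theta_j=\sum_i\lambda_{ji},\qquad \widehat\Omega(\lambda)=\sum_{j:\,\theta_j>0}\theta_j\,\Omega(\lambda_j/\theta_j).$$

The function $\widehat\Omega$ is continuous, and it is convex as a sum of perspectives. With $A$ as in (4.1), let $\mathcal M\lambda=(\theta,A\lambda)\in\mathbb R^{b+s}\subseteq\mathbb R^p$. Let $\mathcal W$ be the image of the simplex under $\mathcal M$, and define

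$$f_w(x)=\max\left\{\langle\lambda,a(x)\rangle-\gamma\widehat\Omega(\lambda):\ \lambda\text{ in the simplex},\ \mathcal M\lambda=w\right\}.$$

Then $\max_wf_w=f$, and each $f_w$ is convex. The function $w\mapsto f_w(x)$ is concave and upper semicontinuous on the polytope $\mathcal W$, hence continuous [22, Theorem 10.2].

Let $\mu$ be a direction within a fiber $\{\mathcal M\lambda=w\}$. Along it $\theta$ is constant and $A\mu=0$, and $\mu$ vanishes on the blocks with $\theta_j=0$. Summing over the other blocks, the second derivative of $\widehat\Omega$ along $\mu$ is

$$\frac1{\log(T+1)}\sum_{j,i}\frac{\mu_{ji}^2}{\lambda_{ji}+\theta_j/T}\ \ge\ \frac{\|\mu\|_1^2}{2\log(T+1)}\ \ge\ \frac{p\,\|\mu\|^2}{C_1\log^2(eK)},$$

for an absolute constant $C_1\ge1$. The first inequality is Cauchy–Schwarz, since the denominators sum to $2$. The second is (4.1).

Thus $\widehat\Omega$ is strongly convex on each fiber, and $\nabla f_w$ is Lipschitz with constant $C_1G_0^2\log^2(eK)/(\gamma p)$. Put $\mathcal L_0=\log(ep(1+\kappa))$. This constant is at most $L$, or else $T=1$, for each of the choices

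$$\text{(E)}\ \ b=s,\ \ T=\max\left\{1,\left\lfloor\frac{\sqrt\kappa}{4\sqrt{C_1}\,\mathcal L_0}\right\rfloor\right\};\qquad\text{(I)}\ \ T=\max\left\{1,\left\lfloor\frac{p\kappa\delta}{16C_1\varepsilon\mathcal L_0^2}\right\rfloor\right\}.$$

Here we used $K\le p(1+\kappa)$, so that $\log(eK)\le\mathcal L_0$. The larger of the two values of $K$ proves part 2. ∎

*Remark 4.1.* In case (E), the oracle returns the exact linearization of an active piece. The terms involving $\delta$ use the freedom in (1.1) to return an arbitrary approximate cut. The theorem concerns methods that see only cuts. It does not restrict methods, such as that of [3], that can minimize a whole family of pieces $f_w$ exactly in one step.

## 5. Conclusion

For convex sup-functions with uniformly Lipschitz gradients and an index set in $\mathbb R^p$, we have determined the deterministic complexity of minimization from inexact cuts, in high dimension and up to logarithmic factors. With exact cuts, the index set multiplies the accelerated smooth rate by $\sqrt p$ under affine dependence and by $p$ under concave dependence, and it adds a term of order $p$. One bundle method attains both bounds. We have not determined the exact logarithmic factors, and our lower bounds do not cover randomized methods.
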